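\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,times}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Testing Quantum State Identity with Entry Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study identity testing for $d$-dimensional quantum states when the known state is accessed by classical queries to the entries of its density matrix. The optimal number of copies of the unknown state is $\Theta(d/\eps^2)$, but the testers that achieve it use all $d^2$ entries. For distributions, Onak (2009) showed that charging for queries barely changes the complexity. We prove that this fails for quantum states: every tester, however adaptive, needs $\tilde\Omega(d/\eps^2+d^{6/5}/\eps^{8/5})$ copies and queries in total.

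The bound is tight up to logarithmic factors in two settings. The first is known states with any spectrum and almost any eigenbasis. The second is all known states, when one number depending on the spectrum is supplied approximately. With neither assumption, $O(d/\eps^2+(d/\eps)^{4/3})$ copies and queries suffice. The upper bounds do not count other computation.
\end{abstract}

Let $\rho$ and $\sigma$ be density matrices on $\CC^d$. We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|$ for the trace, Frobenius and operator norms. Throughout, $d$ is sufficiently large, $\ell=\ln d$, and $0<\eps\le 1/50$. The two states are accessed differently.
\begin{itemize}
\item The state $\sigma$ is \emph{known}: a classical \emph{query} $(i,j)$ returns $\sigma_{ij}$ exactly.
\item The state $\rho$ is \emph{unknown}: the algorithm receives \emph{copies} of it. It may measure them jointly, and it may interleave measurements and queries adaptively.
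\end{itemize}
An algorithm \emph{certifies} $\sigma$ if, for every $\rho$, with probability at least $2/3$:
\begin{itemize}
\item it accepts when $\rho=\sigma$,
\item it rejects when $\|\rho-\sigma\|_1\ge\eps$.
\end{itemize}
An algorithm that uses at most $m$ copies and $t$ queries has \emph{cost} $m+t$. Its running time is at least its cost.

For diagonal states this is distribution identity testing. Batu {\it et al.}~\cite{BFFKRW} solved that problem with $\tilde O(\sqrt d\cdot\poly(1/\eps))$ samples, and Onak~\cite{Onak} obtained the same bound for the running time. For general states, B\u{a}descu, O'Donnell, and Wright~\cite{BOW} gave a tester with $O(d/\eps^2)$ copies. O'Donnell and Wright~\cite{OW} proved that $\Omega(d/\eps^2)$ copies are needed even for $\sigma=I/d$. These works and their refinements~\cite{OWadhwa,WC} treat the description of $\sigma$ as free. Oracle access to the known state has been studied for pure states~\cite{HPS,CLSW}. For general $\sigma$, the best earlier bounds on the cost that we know of are $\Omega(d/\eps^2)$ and $O(d^2+d/\eps^2)$.

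We show that most of $\sigma$ can be left unread, but that the quantum analogue of Onak's theorem is false. Define
$$\Gamma=\frac d{\eps^2}+\frac{d^{6/5}}{\eps^{8/5}},\qquad s=\left\lceil \ell\,(d^3/\eps^4)^{1/5}\right\rceil,\qquad \Psi(\tau)=\ln\det(I+s\tau).$$
A \emph{hint} is any number within $2\ell$ of $\Psi(\sigma)$. Anyone who knows the spectrum of $\sigma$ has one. Fractions of the states with a given spectrum refer to the Haar measure on eigenbases.

\begin{theorem}\label{thm:upper}
There are algorithms with the following guarantees.
\begin{itemize}
\item[(a)] Given any hint, every $\sigma$ is certified at cost $O(\Gamma\ell^4)$.
\item[(b)] With no hint, all but a $d^{-\omega(1)}$ fraction of the states of each spectrum are certified at cost $O(\Gamma\ell^4)$.
\item[(c)] With no hint, every $\sigma$ is certified at cost $O(d/\eps^2+(d/\eps)^{4/3})$.
\end{itemize}
\end{theorem}

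\begin{theorem}\label{thm:lower}
Suppose that an algorithm with $m$ copies and $t$ queries certifies at least $99\%$ of the states of each spectrum, either with no hint or given any hint. Then
$$m\,(m+t)^{3/2}=\Omega\!\left(\frac{d^3}{\eps^4\ell^{15}}\right)\qquad\text{and}\qquad m+t=\Omega(\Gamma/\ell^6).$$
\end{theorem}

So the optimal cost in settings (a) and (b) is $\tilde\Theta(\Gamma)$. For constant $\eps$, every tester in this model takes time $\tilde\Omega(d^{6/5})$, and a tester with $O(d)$ copies makes $\tilde\Omega(d^{4/3})$ queries. In setting (c) we do not close the gap between the exponents $6/5$ and $4/3$. Theorem~\ref{thm:upper} does not bound the number of gates. Theorem~\ref{thm:lower} does not cover queries in superposition or in adaptively chosen bases.

\section{The Known Tester}

Let $\Delta=\rho-\sigma$. For a symmetric set $T$ of matrix positions, $M_T$ denotes $M$ with all entries outside $T$ set to zero. The tester of~\cite{BOW} estimates $\|\Delta\|_F^2$, which is either $0$ or at least $\eps^2/d$. Algorithm~\ref{alg:old} states its estimator for a known $\sigma$, restricted to $T$. Here $E_{ij}$ is a matrix unit.

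\begin{algorithm}[ht]
\caption{The estimator of~\cite{BOW}, restricted to $T$}\label{alg:old}
Query $\sigma_T$\;
Let $h=\sum_{(i,j)\in T}E_{ij}\otimes E_{ji}-\sigma_T\otimes I-I\otimes\sigma_T+\|\sigma_T\|_F^2$\;
Measure the average of $h$ over all pairs among $m$ copies, and return the outcome\;
\end{algorithm}

The outcome has mean $\|\Delta_T\|_F^2$. Tracing out a register against $\rho$ is an orthogonal projection for the inner product $\tr(\rho^{\otimes m}X^*Y)$, so Hoeffding's decomposition of a U-statistic applies. The one-register part of $h$ is $\Delta_T$ plus a constant. The two-register part is a projection of the first sum in $h$, whose square is $\sum_T E_{ii}\otimes E_{jj}$. Hence the variance is at most
\begin{equation}\label{eq:var}
\frac4m\tr(\rho\,\Delta_T^2)+\frac4{m^2}\sum_{(i,j)\in T}\rho_{ii}\rho_{jj}.
\end{equation}
When $T$ contains all positions, Chebyshev's inequality shows that $O(d/\eps^2)$ copies suffice. The $d^2$ term in the cost is due to Step~1.

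\section{Our Improvement}

Below, $c$ is a small constant and $C$ is a large constant chosen after $c$. If $s>cd$, the known tester already costs $O(\Gamma\ell^2)$, so assume $s\le cd$. Put $p=s/d$, $\theta=1/(sd)$ and $\eta=s^2\eps^2/d$. The choice of $s$ gives
\begin{equation}\label{eq:eta}
\eta\ge\ell^{5/2}\sqrt{d/s}\ge\ell^{5/2}.
\end{equation}

We first flatten the diagonal, as is done for distributions in~\cite{DK}. Read the diagonal of $\sigma$, and apply the isometry that sends the $i$-th basis vector to a uniform superposition of $1+\lfloor d\sigma_{ii}\rfloor$ new basis vectors. This preserves $\Psi$ and the norms of $\Delta$, and a new entry costs one old query. Keeping the names $\rho$ and $\sigma$, we now have dimension $n\le2d$ and $\sigma_{ii}\le1/d$.

In place of the Frobenius distance, we estimate Stein's loss
$$\mathcal D=\Psi(\sigma)-\Psi(\rho)+g,\qquad\text{where}\qquad g=s\tr\big((I+s\sigma)^{-1}\Delta\big).$$
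Algorithm~\ref{alg:new} relies on three observations.
\begin{itemize}
\item The term $\Psi(\rho)$ can be estimated from $O(s^2)$ copies with no queries.
\item The term $g$ can be estimated from one principal submatrix of $\sigma$ of order $O(s)$, provided that $\Delta$ has small Frobenius norm.
\item A large Frobenius norm is caught by Algorithm~\ref{alg:old} on a sparse set $T$.
\end{itemize}
For the last two, the relevant quantity is $\mathcal E=\|\Delta_{\rm diag}\|_F^2+p^2\|\Delta_{\rm off}\|_F^2$, where $\Delta_{\rm diag}$ and $\Delta_{\rm off}$ are the diagonal and off-diagonal parts of $\Delta$.

\begin{algorithm}[ht]
\caption{Certifying $\sigma$ given a hint $\hat\Psi$ (each step uses fresh copies)}\label{alg:new}
Flatten the diagonal of $\sigma$\;
Run the test of Lemma~\ref{lem:frob}, and {\bf REJECT} if it reports $\mathcal E>2\theta$\;
Get an estimate $\hat X$ of $\det(I+s\rho)$ from Lemma~\ref{lem:det}\;
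Get an estimate $\hat g$ of $g$ from Lemma~\ref{lem:linear}\;
{\bf REJECT} if $\hat\Psi-\ln\hat X+\hat g>\eta/256$, and {\bf ACCEPT} otherwise\;
\end{algorithm}

\begin{lemma}\label{lem:frob}
For any value of $s$ in $[d^{3/5},cd]$, one can tell $\rho=\sigma$ from $\mathcal E>2\theta$ with probability $0.99$ at cost $O(s^2)$.
\end{lemma}

\begin{proof}
We run Algorithm~\ref{alg:old} twice, with $m=Cs^2\ge C\theta^{-3/4}$. Let $a=\|\Delta_{\rm diag}\|_F^2$, $b=\mathcal E-a$, $\bar a=\max(a,c\theta)$ and $\gamma=2\sqrt{\bar a}$. Since $1/d\le\sqrt{c\theta}$, all entries of $\rho$ and $\sigma$ have modulus at most $\gamma$.

In the first run, $T$ is the diagonal. The mean is $a$. By~\eqref{eq:var}, the variance is at most $4\gamma a/m+4\gamma/m^2$, which is a small fraction of $\bar a^2$. This tells $a=0$ from $a>c\theta$.

Now suppose $a\le c\theta$. In the second run, $T$ contains each off-diagonal pair $\{(i,j),(j,i)\}$ independently with probability $p^2$. With high probability $|T|=O(s^2)$. The quantity $\|\Delta_T\|_F^2$ has mean $b$ and variance at most $8\gamma^2b$. Also $\E\Delta_T^2\preceq p^4\Delta_{\rm off}^2+p^2(\Delta_{\rm off}^2)_{\rm diag}$. So the outcome has mean $b$ and variance at most
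$$8\gamma^2b+\frac{4(p^2+\gamma)b}m+\frac{4p^2}{m^2}=O(c+1/C)\cdot\theta(b+\theta).$$
This tells $b=0$ from $b>\theta$.
\end{proof}

\begin{lemma}\label{lem:det}
With $m=Cs^2$ copies, $\det(I+s\rho)$ can be estimated within a factor of $2$ with probability $0.99$.
\end{lemma}

\begin{proof}
Let $x$ be the spectrum of $\rho$, and let $e_k$ be its $k$-th elementary symmetric polynomial. For a set $J$ of registers, let $A_J$ project onto their antisymmetric subspace, so that $\tr(A_J\rho^{\otimes m})=e_{|J|}$. Let $\bar A_k$ be the average of $A_J$ over $|J|=k$. We measure $X=\sum_{k\le m}s^k\bar A_k$. Since $m\ge d$, its mean is $\det(I+s\rho)$.

Let $|J|=k$, $|J'|=k'$ and $|J\cap J'|=i$. Trace out the registers $J\setminus J'$ of $A_J$ against $\rho$. The result is supported on the antisymmetric subspace of $J\cap J'$, and is diagonal in the basis of wedge products of eigenvectors of $\rho$. Its eigenvalue at a set $U$ of $i$ eigenvectors is $e_{k-i}((x_j)_{j\notin U})/\binom ki\le e_{k-i}/\binom ki$. The same holds for $A_{J'}$, and therefore
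$$\tr(A_JA_{J'}\rho^{\otimes m})\le e_i\,e_{k-i}\,e_{k'-i}\Big/\left[\tbinom ki\tbinom{k'}i\right].$$
Random sets $J$ and $J'$ meet in $i$ elements with probability at most $\binom ki\binom{k'}i/\binom mi$. Moreover, $e_i\le1/i!$ and $i!\binom mi\ge(m/3)^i$. Summing over $k$, $k'$ and $i$ gives
$$\E X^2\le(\E X)^2\sum_{i\ge0}(3s^2/m)^i,$$
and Chebyshev's inequality finishes the proof.
\end{proof}

Let $\tau[S]$ denote a principal submatrix. Expanding both sides in principal minors shows that
\begin{equation}\label{eq:minors}
\sum_{S}p^{|S|}(1-p)^{n-|S|}\det(I+d\,\tau[S])=\det(I+s\tau).
\end{equation}
The next lemma weights submatrices by their determinants. The use of such weights to remove the bias of a matrix inverse comes from Derezi\'nski and Mahoney~\cite{DM}. For related sublinear samplers, see~\cite{AD}.

\begin{lemma}\label{lem:linear}
If $\mathcal E\le2\theta$, then $g$ can be estimated within $O(\sqrt{d/s})$ with probability $0.99$, using $s^2$ copies and $O(s^2\ell^2)$ queries.
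\end{lemma}

\begin{proof}
Let $P_S=I+d\,\sigma[S]$, and let $\mu(S)$ be proportional to $p^{|S|}(1-p)^{n-|S|}\det P_S$. Draw $S$ from $\mu$. Measure $dP_S^{-1}$, extended by zero, on each copy. Return the average outcome minus $d\tr(P_S^{-1}\sigma[S])$. Given $S$, the mean is $g_S=d\tr(P_S^{-1}\Delta[S])$.

For $j\notin S$, the ratio $\det P_{S+j}/\det P_S$ is a Schur complement and lies in $[1,2]$. Hence $\Pr[J\subseteq S]\le(3p)^{|J|}$ for all $J$. The measurements therefore contribute variance at most $d^2\,\E\tr\rho[S]/s^2\le3d/s$.

Take logarithms in~\eqref{eq:minors} at $\tau=\sigma+u\Delta$, and differentiate at $u=0$. The first derivative gives $\E g_S=g$. The second, together with the concavity of $\ln\det$, gives
$$\Var g_S\le d^2\,\E\tr\big((P_S^{-1}\Delta[S])^2\big)\le d^2\,\E\|\Delta[S]\|_F^2\le9d^2\mathcal E\le18d/s.$$

It remains to sample from $\mu$ up to total variation distance $o(1)$. Pad $\sigma$ with zeros to dimension $d^5$, and let $k=pd^5$. Give each $k$-subset $S'$ probability $\pi(S')$ proportional to $\det P_{S'}$. Its intersection with the $n$ original coordinates has law $\mu$ up to a factor $1+O(n^2/k)$.

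The distribution $\pi$ is strongly Rayleigh~\cite{BBL}, and hence strongly log-concave. Consider the walk that deletes a uniformly random element and then adds an element with probability proportional to the resulting value of $\pi$. For such $\pi$, it comes within distance $\delta$ of $\pi$ after $k(\ln\ln\pi_{\min}^{-1}+\ln\frac1{2\delta^2})$ steps~\cite{CGM}. So $O(k\ell)$ steps suffice.

Start from $k$ padding coordinates. To add an element to the current set $S''$, propose a uniform $j\notin S''$ and accept it with probability $\frac12\det P_{S''+j}/\det P_{S''}\ge\frac12$, repeating until acceptance. In expectation, only $O(k\ell\cdot n/d^5)=O(s\ell)$ original coordinates are ever proposed. We need only the entries among them, and we give up if their number exceeds $Cs\ell$.
\end{proof}

\begin{lemma}\label{lem:loss}
If $\mathcal E\le2\theta$ and $\|\Delta\|_1\ge\eps$, then $\mathcal D\ge\eta/128$.
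\end{lemma}

\begin{proof}
We have $\|\Delta\|_F^2\le\mathcal E/p^2\le2d/s^3$. Let $\Pi$ project onto the eigenvectors of $\sigma$ with eigenvalue at most $1/s$. Then $\Delta-\Pi\Delta\Pi$ has rank at most $2s$, so its trace norm is at most $2\sqrt d/s=2\eps/\sqrt\eta\le\eps/2$. Thus $\Sigma=\operatorname{sign}(\Pi\Delta\Pi)$ satisfies $\tr(\Sigma\Delta)\ge\eps/2$.

Let $P=I+s\sigma$ and $M=sP^{-1/2}\Delta P^{-1/2}$, so that $\mathcal D=\tr M-\ln\det(I+M)$. Let $\lambda=s\eps/(32d)$ and $Q=\lambda P^{1/2}\Sigma P^{1/2}$. Then $\|Q\|\le2\lambda\le1/2$. The matrix $(I-Q)(I+M)$ has positive eigenvalues, and applying $\ln u\le u-1$ to them gives
\[\mathcal D\ge\tr(QM)+\tr Q+\ln\det(I-Q)\ge\tr(QM)-\|Q\|_F^2\ge\frac{\lambda s\eps}2-8\lambda^2d=\frac\eta{128}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Algorithm~\ref{alg:new} costs $O(s^2\ell^2)=O(\Gamma\ell^4)$. Step~2 handles the case $\mathcal E>2\theta$ and passes $\rho=\sigma$. If $\mathcal E\le2\theta$, then with probability $0.98$, Step~5 computes $\mathcal D$ up to an error $O(\ell+\sqrt{d/s})$, which is $o(\eta)$ by~\eqref{eq:eta}. Now $\mathcal D=0$ if $\rho=\sigma$, and Lemma~\ref{lem:loss} applies if $\|\Delta\|_1\ge\eps$.

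(b) We compute a hint from the top left corner of the original, unflattened $\sigma$. Let $\sigma=U^*\sigma_0U$ with $U$ Haar-random. Let $\delta_j$ be the $j$-th leading principal minor of $I+d\sigma$, and let $b_j=\binom djp^j(1-p)^{d-j}$. Averaging~\eqref{eq:minors} over $U$ gives $e^{\Psi(\sigma)}=\sum_jb_j\E\delta_j$. By Maclaurin's inequality, $\E\delta_j=\sum_k\binom jkd^ke_k(\sigma_0)/\binom dk\le2^j$. So the terms with $j>20s$ contribute at most $1/2$ to a sum that is at least $1$.

Write $\ln\delta_j=\ln\det(I+A^*A)$, where $A=\sqrt{d\sigma_0}\,V$ and $V$ holds the first $j$ columns of $U$. The gradient in $V$ is $2\sqrt{d\sigma_0}\,A(I+A^*A)^{-1}$, which has Frobenius norm at most $\sqrt d$. An $L$-Lipschitz function of $U$ deviates from its mean by $u$ with probability at most $2e^{-(d-2)u^2/(24L^2)}$~\cite[Theorem~5.17]{Meckes}. Hence, with probability $1-d^{-\omega(1)}$, we have $|\ln\delta_j-\ln\E\delta_j|\le\ell+O(1)$ for all $j$. In that case $\ln\sum_{j\le20s}b_j\delta_j$ is a hint, and it takes $O(s^2)$ queries.

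(c) Apply Lemma~\ref{lem:frob} with $s$ replaced by $2(d/\eps)^{2/3}$. If $\|\Delta\|_1\ge\eps$, then $\mathcal E\ge p^2\eps^2/d>2\theta$. If this value of $s$ exceeds $cd$, use the known tester.
\end{proof}

\section{Our Lower Bound}

Since $I/d$ is the only state with its spectrum, $m=\Omega(d/\eps^2)$ by~\cite{OW}. This proves Theorem~\ref{thm:lower} for $\eps\le d^{-1/2}$. Assume from now on that $\eps>d^{-1/2}$. Then $\Gamma\le2d^{6/5}/\eps^{8/5}$, so the first bound of the theorem implies the second. We may also assume $d\le m\le d^2$ and $t\le d^2$. Set
$$D=\lceil\sqrt{m+2t+d}\,\rceil\le 2d,\quad r=\lceil D\ell^9\rceil,\quad\beta=d^{20},\quad K=\lceil\log_24\beta\rceil,\quad R=Kr.$$
The hard $\sigma$ is a mixture of a nearly maximally mixed state and a random state of rank at most $2R$. Only the first part is changed in $\rho$. The proof rests on three facts.
\begin{itemize}
\item For $D^2$ adaptive queries, the entries of the second part mask a small shift about as well as independent Gaussian noise does (Lemma~\ref{lem:noise}).
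\item Under such noise, the first part is hard to certify (Lemma~\ref{lem:noisy}).
\item Copies of the second part can be simulated while half of that part stays hidden, so they do not remove the noise (Lemma~\ref{lem:copies}).
\end{itemize}

Let $G_1,\ldots,G_K\in\CC^{d\times r}$ have independent standard complex Gaussian entries, and let $W_k=G_kG_k^*/r$. Let $N$ be an independent Hermitian matrix with density proportional to $e^{-\beta\|N\|_F^2}$. It is tiny and only makes densities smooth. The \emph{noise} is
$$Z=W_1+\cdots+W_K+N.$$
Fix an orthonormal basis $(E_e)$ of the Hermitian matrices in which each $E_e$ is supported on one pair $\{(i,j),(j,i)\}$. We write $e\in T$ if this pair lies in $T$. Let $f_T$ be the density of $Z_T$ in these coordinates.

A \emph{query rule} is a family of functions $p_T\ge0$, indexed by the symmetric sets $T$ with $|T|\le D^2$, such that $\sum_Tp_T(X_T)=1$ for every Hermitian $X$. An adaptive algorithm that reads at most $D^2$ positions gives such a rule, because its probability of reading exactly $T$ depends only on $X_T$. The following lemma is proved in Section~\ref{sec:noise}.

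\begin{lemma}\label{lem:noise}
Given a query rule, draw $Z$, and then draw $T$ with probability $p_T(Z_T)$. There are functions $\kappa_e\in[0,2\beta]$ of $(T,Z_T)$, zero for $e\notin T$, such that almost surely $-\nabla^2\ln f_T(Z_T)\preceq\diag(\kappa_e)_{e\in T}$, and $\E\sum_e\kappa_e=O(rD^2)$.
\end{lemma}

Let $E_e^\circ$ be the traceless part of $E_e$, and let $v=25\eps^2/d$. Let $H$ be a combination of the $E_e^\circ$ with independent centered Gaussian coefficients of variance $v$. By the standard bounds for the Gaussian unitary ensemble, $\|H\|<1/4$ except with probability $e^{-\Omega(d)}$.

In the \emph{noisy problem}, $H'$ either equals $H$ or is an independent copy of it. An algorithm gets $m$ copies of $(I+H')/d$, or of any state if $\|H'\|>1/2$. It adaptively reads a symmetric set of at most $D^2$ positions of $X=KH+Z$, and must tell the two cases apart.

\begin{lemma}\label{lem:noisy}
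The acceptance probabilities in the two cases of the noisy problem differ by at most $o(1)+O\big(\eps^2\ell^{15/2}\sqrt{mD^3/d^3}\big)$.
\end{lemma}

\begin{proof}
Fix a Hermitian $M$ and a traceless Hermitian $A$ with $\|A\|\le1/2$. Let $F(A,M)$ be the acceptance probability on the state $\Omega=((I+A)/d)^{\otimes m}$ and the oracle $X=M+Z$. We first bound
$$F'(A,M)=\sum_e\partial_{A}[E_e^\circ]\,\partial_M[E_e]\,F(A,M),$$
where the brackets give the directions of differentiation.

For each $X$, the algorithm performs a measurement $(\Pi_{T,o}(X_T))$ whose outcome is the set $T$ that it reads and its output $o$. For an operator $Q$ that may depend on $(T,o,Z_T)$, define the positive functional
$$\langle Q\rangle=\sum_{T,o}\int\tr\big(\Omega^{1/2}\Pi_{T,o}(x)\Omega^{1/2}Q\big)\,f_T(x-M_T)\,dx.$$
For a fixed operator $Q$ it equals $\tr(\Omega Q)$, whatever $M$ is.

Let $L_e$ be the sum of $(I+A)^{-1/2}E_e^\circ(I+A)^{-1/2}$ over the $m$ registers. Then $\partial_A[E_e^\circ]\Omega=\Omega^{1/2}L_e\Omega^{1/2}$. Let $g=-\nabla\ln f_T(Z_T)$ and $h=-\nabla^2\ln f_T(Z_T)$, extended by zero outside $T$. Since $f_T$ is a Gaussian convolution, we may differentiate in $M$ under the integral. One derivative inserts the factor $g_e$, and two insert $g_eg_{e'}-h_{ee'}$. So, with $L=\sum_eg_eL_e$,
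$$|F'(A,M)|=|\langle\mathbf 1_{\rm accept}L\rangle|\le\langle L^2\rangle^{1/2}.$$
The quantity $\langle L_eL_{e'}\rangle$ does not depend on $M$. Differentiate it in the directions $E_e$ and $E_{e'}$, and sum over $e$ and $e'$. Together with Lemma~\ref{lem:noise}, this gives
$$\langle L^2\rangle=\Big\langle\sum_{e,e'}h_{ee'}L_eL_{e'}\Big\rangle\le\sum_e\langle\kappa_eL_e^2\rangle.$$
The inequality holds although the $L_e$ do not commute: $\diag(\kappa_e)-h$ is a sum of matrices $aa^{\mathsf T}$ with $a$ real, and each contributes $(\sum_ea_eL_e)^2\succeq0$.

In the state $\Omega$, the observable $L_e$ is a sum of $m$ independent variables with mean $0$, modulus at most $2$ and variance at most $2/d$. By Bernstein's inequality and $m\ge d$, it exceeds $\lambda=\ell^2\sqrt{m/d}$ in modulus with probability $d^{-\omega(1)}$. Hence
$$\langle\kappa_eL_e^2\rangle\le\lambda^2\E\kappa_e+2\beta\tr\big(\Omega L_e^2\mathbf 1_{|L_e|>\lambda}\big)=\lambda^2\E\kappa_e+d^{-\omega(1)},$$
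and $|F'(A,M)|=O(\lambda D\sqrt r)$.

Finally we interpolate between the two cases. Let $\chi(A)\in[0,1]$ be a $4$-Lipschitz cutoff that equals $1$ for $\|A\|\le1/4$ and $0$ for $\|A\|\ge1/2$. Let $A_u=uH+\sqrt{1-u^2}H''$, where $H''$ is an independent copy of $H$. Gaussian integration by parts and the identity $\sum_eE_e^\circ\otimes E_e^\circ=\sum_eE_e^\circ\otimes E_e$ give
$$\frac d{du}\E\big[\chi(A_u)F(A_u,KH)\big]=Kv\,\E\big[\chi(A_u)F'(A_u,KH)\big]\pm\poly(d)\,e^{-\Omega(d)}.$$
The last term collects the derivatives of $\chi$, which vanish when $\|A_u\|<1/4$. Integrating over $u\in[0,1]$ bounds the difference by $o(1)+O(Kv\lambda D\sqrt r)$, as claimed.
\end{proof}

Let $G\in\CC^{d\times2R}$ have density proportional to $\|G\|_F^{2m}e^{-\|G\|_F^2}$, and let $\tau=GG^*/\|G\|_F^2$. This way of absorbing the normalization into the density appears in~\cite{FOW}. The next lemma uses the fact that $m$ copies of a state look like a state of rank $O(\sqrt m)$, which is also exploited in tomography~\cite{PSTW}.

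\begin{lemma}\label{lem:copies}
There are a random $Y\in\CC^{d\times R}$ and states $\xi(Y)$ on $m$ registers with the following property. If $G'\in\CC^{d\times R}$ is standard Gaussian and independent of $Y$, then the classical--quantum pairs $(YY^*+G'G'^*,\xi(Y))$ and $(GG^*,\tau^{\otimes m})$ are at trace distance $o(1)$.
\end{lemma}

\begin{proof}
For a partition $\lambda$ of $m$, let $P_\lambda$ be the corresponding Schur--Weyl projector. It is the same linear combination of register permutations in every dimension. Let $V$ be a Haar-random $2R\times R$ isometry. By Schur--Weyl duality, $\E(VV^*)^{\otimes m}=\sum_\lambda c_\lambda P_\lambda$ with all $c_\lambda>0$, where sums over $\lambda$ range over partitions with at most $R$ rows. Define
$$P=\sum_\lambda P_\lambda,\qquad\Xi(Y)=\sum_\lambda c_\lambda^{-1}P_\lambda(YY^*)^{\otimes m}\succeq0.$$
For the moment, let $G=(Y\ G')$ be standard Gaussian. Then $(GG^*,Y)$ is distributed as $(GG^*,GV)$. Since $G^{\otimes m}$ intertwines the $P_\lambda$, we get
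$$\E[\Xi(Y)\mid GG^*]=P\,(GG^*)^{\otimes m}=\|G\|_F^{2m}\,P\tau^{\otimes m}.$$
Divide by $\E\|G\|_F^{2m}$. The right side then describes the second pair with the projector $P$ applied. The left side is a multiple of the first pair, if we reweight the law of $Y$ by $\tr\Xi(Y)$ and put $\xi=\Xi/\tr\Xi$. This reweighting leaves $G'$ Gaussian and independent of $Y$.

It remains to show that $\tr((I-P)\tau^{\otimes m})=o(1)$. By the RSK correspondence (see~\cite{OW}), this is the probability that $m$ independent samples from the spectrum of $\tau$ contain a strictly decreasing subsequence longer than $R$. That probability is at most $\binom mR/R!\le(9m/R^2)^R=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that the tester takes no hint. We use it to solve the noisy problem. Draw $Y$, prepare $\xi(Y)$, and let
$$\tilde\sigma=I+(YY^*/r+X)/K,\qquad\sigma=\tilde\sigma/\tr\tilde\sigma.$$
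Read the diagonal of $X$ to learn $\alpha=d/\tr\tilde\sigma$, and reject if $\alpha\notin[0,1]$. A query to $\sigma$ now takes one query to $X$, so at most $2t+d\le D^2$ positions are read. For each of the $m$ registers independently, give the tester a copy of $(I+H')/d$ with probability $\alpha$, and the corresponding register of $\xi(Y)$ otherwise.

Apply Lemma~\ref{lem:copies} with $G'=(G_1\ \cdots\ G_K)$. Up to an error $o(1)$, the tester is run with $\tilde\sigma=I+H+GG^*/R+N/K$ and with $m$ copies of $\rho=\alpha(I+H')/d+(1-\alpha)\tau$. Here
$$\rho-\sigma=\frac{H'-H+(\tau\tr N-N)/K}{\tr\tilde\sigma}.$$
The variable $\|G\|_F^2$ is Gamma-distributed with shape $2Rd+m$, and $m=o(Rd)$. So with probability $1-o(1)$, $\sigma$ is a state, $\tr\tilde\sigma=(3+o(1))d$, and $\|N\|_1\le d^{-8}$.

If $H'=H$, it follows that $\|\rho^{\otimes m}-\sigma^{\otimes m}\|_1=o(1)$. If $H'$ is independent of $H$, then with probability $1-o(1)$,
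$$\|H'-H\|_1\ge\frac{\|H'-H\|_F^2}{\|H'-H\|}\ge(1-o(1))\frac{2vd^2}{2\sqrt{2vd}}\ge3.5\,\eps d,$$
so $\|\rho-\sigma\|_1\ge\eps$. The law of $\sigma$ is unitarily invariant, so the tester certifies $\sigma$ with probability at least $0.99-o(1)$. The two acceptance probabilities therefore differ by at least $0.3$. Lemma~\ref{lem:noisy} gives $mD^3=\Omega(d^3/(\eps^4\ell^{15}))$, and $D^2=O(m+t)$.

If the tester takes a hint, it suffices to show that one fixed number is a valid hint with probability $1-o(1)$. Since $D=\Omega(\sqrt d/\eps)$ and $\eps>d^{-1/2}$, we have $s\ell=o(\sqrt{Rd})$. By the concentration of $\|G\|_F^2$, with probability $1-o(1)$ the state $\sigma$ is within trace distance $O(\ell/\sqrt{Rd})=o(1/s)$ of $\sigma_0=\alpha_0(I+H)/d+(1-\alpha_0)\tau$, for a deterministic $\alpha_0$.

The function $\Psi$ is $s$-Lipschitz in trace norm. So $\Psi(\sigma_0)$ is $2s$-Lipschitz in $G/\|G\|_F$, which is uniform on the unit sphere of $\CC^{2Rd}$. Where $\|H\|\le1/2$, it is also Lipschitz in the standard Gaussian vector defining $H$, with constant $s\sqrt{v/d}=o(1)$. By spherical and Gaussian concentration, $\Psi(\sigma)$ is within $o(1)$ of a fixed number with probability $1-o(1)$.
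\end{proof}

\section{The Noise Lemma}\label{sec:noise}

We now prove Lemma~\ref{lem:noise}. The usual argument for adaptive matrix--vector queries to a Wishart matrix~\cite{BHSW} spends one unit of rank per query, but we must allow nearly $r^2$ queries. Our plan is to shift $Z_T$ by changing each $G_k$ linearly, passing the error made by $G_k$ on to $G_{k+1}$. The error halves each time, and $N$ absorbs what is left.

\paragraph{Notation.} Fix $T$. If row $i$ has $\deg i$ positions in $T$, give it weight $w_i=\max(1,\lceil\deg i/D\rceil)$. Call $i$ \emph{heavy} if $w_i>1$, and \emph{light} otherwise. There are at most $D$ heavy indices, and their weights sum to at most $2D$.

A position of $T$ is \emph{allowed} unless its row is heavy and its column is light. Each row has at most $D$ allowed positions. Let $\mathcal B$ be the space of complex matrices supported on allowed positions. Writing $B_i$ for a row of $B$, put
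$$\|B\|_w^2=\sum_iw_i\|B_i\|^2,\qquad\|B\|_\star^2=\max_{|S|\le D}\sum_{i\in S}\|B_i\|^2.$$
Every $B\in\mathcal B$ is block triangular, with a light and a heavy diagonal block. Each block has at most $D$ nonzero entries per column, so by Cauchy--Schwarz its operator norm is at most $\|B\|_\star$. Thus the spectral radius of $B$ is at most $\|B\|_\star$.

We need two maps into $\mathcal B$. For a matrix $M$, obtain $\phi(M)$ from $M_T$ by removing each entry in a disallowed position and adding its conjugate to the transposed position.

For a nonzero $x\in\CC^d$, divide the indices into $O(\ell^2)$ \emph{classes} according to the values of
$$\lceil\log_2w_i\rceil\qquad\text{and}\qquad\min\big(\lfloor\log_2(\|x\|_\infty/|x_i|)\rfloor,\lceil\log_2d\rceil\big).$$
List the light classes in order of decreasing size, and then the heavy classes. For $(i,j)\in T$, let $\psi(x)_{ij}$ be $x_i\bar x_j$ if the class of $i$ precedes that of $j$, half of this if the classes are equal, and $0$ otherwise. Put $\psi(0)=0$. Then
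\begin{equation}\label{eq:maps}
\phi(M)+\phi(M)^*=(M+M^*)_T,\qquad\psi(x)+\psi(x)^*=(xx^*)_T.
\end{equation}

\paragraph{Shifting the noise.} For $B\in\mathcal B$, we define the change $\Lambda_k(B)$ in negative log-likelihood, and a real-linear form $y_k(B)$, by downward induction on $k$. Let
$$\Lambda_{K+1}(B)=\beta\|N+B+B^*\|_F^2-\beta\|N\|_F^2,\qquad y_{K+1}(B)=2\beta\tr(N(B+B^*)).$$
For $k\le K$, let $B'=-\phi(B(W_k-I))$ and $B''=-\frac1r\sum_x\psi(x)$, where $x$ ranges over the columns of $BG_k$. Let
\begin{align*}
\Lambda_k(B)&=\|(I+B)G_k\|_F^2-\|G_k\|_F^2-2r\ln|\det(I+B)|+\Lambda_{k+1}(B'+B''),\\
y_k(B)&=2r\operatorname{Re}\tr(B(W_k-I))+y_{k+1}(B').
\end{align*}
We claim that for every fixed $B\in\mathcal B$ and measurable $\varphi\ge0$, conditionally on $G_1,\ldots,G_{k-1}$,
\begin{equation}\label{eq:shift}
\E\big[\varphi(Z_T+B+B^*)\,e^{-\Lambda_k(B)}\big]\le\E\varphi(Z_T).
\end{equation}
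For $k=K+1$ this is a translation of $N$. For $k\le K$, \eqref{eq:maps} gives
$$B+B^*=\big((I+B)W_k(I+B)^*-W_k\big)_T+(B'+B'')+(B'+B'')^*.$$
Condition on $G_k$ and apply the claim for $k+1$ to $B'+B''$. Then change variables from $G_k$ to $(I+B)G_k$, with Jacobian $|\det(I+B)|^{2r}$. If $I+B$ is singular, the left side of~\eqref{eq:shift} is zero.

\paragraph{A good event.} Now let $T$ be drawn by the query rule, so that $\phi$ and $\Lambda_k$ depend on $T$. For a fixed $M$, apply~\eqref{eq:shift} with $\varphi(z)=p_T(z-(M+M^*)_T)$ and sum over $T$:
\begin{equation}\label{eq:exp}
\E e^{-\Lambda_k(\phi(M))}\le\sum_T\E\,p_T\big((Z-M-M^*)_T\big)=1.
\end{equation}
Let $\mathcal G$ be the event that the following hold for all $k$.
\begin{itemize}
\item[(i)] Every submatrix of $W_k-I$ with at most $D$ rows and $D$ columns has norm at most $1/8$.
\item[(ii)] For all nonempty index sets $U$ and $V$, all $\zeta$ with $\zeta^4=1$, and all $a=2^{-j}$ with $0\le j\le\ell^2$, we have $\Lambda_k(\phi(a\zeta\mathbf 1_U\mathbf 1_V^*))\ge-(|U|+|V|)\ell^2$.
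\end{itemize}
The standard bound on the singular values of a Gaussian matrix shows that (i) fails with probability at most $Kd^{2D}e^{-\Omega(r)}$. For (ii), use~\eqref{eq:exp}, Markov's inequality, and the fact that at most $(2d)^u$ pairs have $|U|+|V|=u$. Hence $\Pr[\mathcal G]=1-d^{-\omega(1)}$.

Let $r_{K+1}=4\beta$ and $r_k=4r+r_{k+1}/2$. Then $r_k\ge r$ for all $k$, and $r_1\le9r$.

\begin{lemma}\label{lem:induction}
On the event $\mathcal G$, the following hold for every $k\le K+1$.
\begin{itemize}
\item[$(A_k)$] $\Lambda_k(B)\le y_k(B)+r_k\|B\|_w^2$ for all $B\in\mathcal B$ with $\|B\|_\star\le1/8$.
\item[$(B_k)$] $|y_k(\psi(x))|\le\frac18r_k\sum_iw_i|x_i|^2$ for all $x\in\CC^d$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement $(A_{K+1})$ is immediate. We prove two implications.

\emph{$(A_{k+1})$ and $(B_{k+1})$ imply $(A_k)$.} By (i), any $D$ entries of row $i$ of $B(W_k-I)$ have Euclidean norm at most $\|B_i\|/8$. This bounds, row by row, the entries that $\phi$ leaves in place. The entries that $\phi$ moves out of a heavy row $i$ have squared norm at most $w_i\|B_i\|^2/64$, and they land in rows of weight $1$. The moved entries landing in any given $D$ rows have squared norm at most $\sum_{i\text{ heavy}}\|B_i\|^2/64\le\|B\|_\star^2/64$. So $\|B'\|_w\le\|B\|_w/4$ and $\|B'\|_\star\le\|B\|_\star/4$.

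Also by (i), $\|B_iG_k\|^2\le\frac98r\|B_i\|^2$. Hence $|B''_{ij}|\le\frac98\|B_i\|\|B_j\|$, and $\|B''_i\|\le\frac98\|B\|_\star\|B_i\|\le\|B_i\|/4$. Thus both norms of $B'+B''$ are at most half of those of $B$.

The spectral radius of $B$ is at most $1/8$, so $\operatorname{Re}\tr B-\ln|\det(I+B)|\le\|B\|_F^2$. Using $(A_{k+1})$ and then $(B_{k+1})$, we obtain
\begin{align*}
\Lambda_k(B)-y_k(B)&\le\|BG_k\|_F^2+2r\|B\|_F^2+y_{k+1}(B'')+r_{k+1}\|B'+B''\|_w^2\\
&\le\big(\tfrac98r+2r+\tfrac9{64}r_{k+1}+\tfrac14r_{k+1}\big)\|B\|_w^2\le r_k\|B\|_w^2.
\end{align*}

\emph{$(A_k)$ implies $(B_k)$.} We bound $y_k$ on rectangles and then sum over classes, as in discrepancy arguments for eigenvalues~\cite{BL}. Let $U$ and $V$ be classes, with $U$ equal to or preceding $V$. Let $u$ and $v$ be their sizes, and $w_U$ and $w_V$ their largest weights. The ordering ensures that $v\le u$ or $v\le D$. Let $U'\subseteq U$, $V'\subseteq V$, $\zeta^4=1$, and $B=\zeta(\mathbf 1_{U'}\mathbf 1_{V'}^*)_T\in\mathcal B$. We claim that
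\begin{equation}\label{eq:cut}
|y_k(B)|=O\big(\ell^2\sqrt{r_kD}\,\sqrt{uw_U\cdot vw_V}\big).
\end{equation}

Discard the zero rows of $B$, and split the others into $O(\ell)$ groups by their number of nonzero entries. It suffices to prove~\eqref{eq:cut} with $\ell$ in place of $\ell^2$ for one group. So suppose that $U'$ has $n$ rows, each with between $g/2$ and $g$ nonzero entries, where $g\le D$. The total number $q$ of nonzero entries satisfies $ng/2\le q\le\min(Du,Dvw_V)$.

Let $a_0=1/(8\sqrt{g\min(n,D)})$ and $\lambda=(n+v)\ell^2$. If $a\le a_0$, then $\|aB\|_\star\le1/8$. For such $a$ of the form in (ii), apply (ii) and $(A_k)$ to $\pm aB$. This gives $|y_k(B)|\le ar_kw_Uq+\lambda/a$. Take $a$ to be the largest power of two not exceeding $\min(a_0,\sqrt{\lambda/(r_kw_Uq)})$. It is at least $1/\poly(d)$, so (ii) covers it. We get
$$|y_k(B)|=O\Big(\ell\sqrt{r_kw_U\,q(n+v)}+\ell^2(n+v)\sqrt{g\min(n,D)}\Big).$$
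For the first term, $q(n+v)\le2Duvw_V$. For the second, $n^2gD\le2qnD\le2D^2uvw_V$, and $v^2g\min(n,D)\le D^2uv$ because $v\le u$ or $v\le D$. Since $\ell D\le\sqrt{r_kD}$, this proves~\eqref{eq:cut}.

Let $x_U=\max_{i\in U}|x_i|$. The restriction of $x$ to $U$ equals $x_U\sum_{\zeta^4=1}\zeta z_\zeta$, where each $z_\zeta\in[0,1]^U$ is an average of indicator vectors. So~\eqref{eq:cut} and Cauchy--Schwarz over the $O(\ell^2)$ classes give
$$|y_k(\psi(x))|=O(\ell^2\sqrt{r_kD})\Big(\sum_Ux_U\sqrt{|U|w_U}\Big)^2=O(\ell^4\sqrt{r_kD})\sum_Ux_U^2|U|w_U.$$
The last sum is $O(\sum_iw_i|x_i|^2)$. Indeed, the classes with $x_U\le\|x\|_\infty/d$ contribute at most $\|x\|_\infty^2$ in total, and in every other class $w_i$ and $|x_i|$ vary by a factor of at most $2$. Finally, $\ell^4\sqrt{r_kD}\le r_k/\sqrt\ell$, which proves $(B_k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\Theta$ be Hermitian and supported on $T$, with $\|\Theta\|_F=1$. Since $N$ is Gaussian,
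$$q(u):=\ln\frac{f_T(z+u\Theta)}{f_T(z)}=-\beta u^2+\ln\E\big[e^{-2\beta u\tr(N\Theta)}\mid Z_T=z\big].$$
The last term is convex in $u$, so $-\nabla^2\ln f_T\preceq2\beta I$ everywhere.

Given $Z_T=z$, conditioning also on the rule choosing $T$ does not change the law of $(G_1,\ldots,G_K,N)$. Call $(T,z)$ \emph{good} if, under this law, $\Pr[\mathcal G]\ge1-\beta^{-6}$ and $\E e^{\|N\|_F}\le3$. By Markov's inequality, applied to $1-\mathbf 1_{\mathcal G}$ and to $e^{\|N\|_F}\mathbf 1_{\|N\|_F>1}$, the pair $(T,Z_T)$ is good with probability $1-d^{-\omega(1)}$. If it is not good, put $\kappa_e=2\beta$ for $e\in T$.

Suppose that it is good. Write $\Theta=B+B^*$, putting each off-diagonal pair in a row of smaller weight and halving the diagonal. Then $B\in\mathcal B$ and $\|B\|_w^2\le\sum_{i,j}\min(w_i,w_j)|\Theta_{ij}|^2$. Let $u=\beta^{-3}$. By~\eqref{eq:shift}, for almost every $z$,
$$e^{q(\pm u)}\ge\E\big[e^{-\Lambda_1(\pm uB)}\mid Z_T=z\big].$$
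Multiply these two inequalities, apply Cauchy--Schwarz, restrict to $\mathcal G$, and use $(A_1)$. The linear terms cancel, which leaves
$$q(u)+q(-u)\ge-2r_1u^2\|B\|_w^2+2\ln(1-\beta^{-6}).$$
The conditional bound on $\E e^{\|N\|_F}$ gives $|q'''|=O(\beta^3)$ on $[-u,u]$. By Taylor's theorem, $-q''(0)\le18r\|B\|_w^2+O(1)$. This holds almost surely for a countable dense set of $\Theta$, and hence for all $\Theta$.

We may therefore take $\kappa_e=19r\min(w_i,w_j)$ for a coordinate $e\in T$ at position $(i,j)$. Finally,
\[\sum_{(i,j)\in T}\min(w_i,w_j)\le|T|+D\sum_{i\text{ heavy}}w_i\le3D^2.\qedhere\]
\end{proof}

\subsection*{Acknowledgment}

The question studied here, and the model that charges for queries to the known object, are taken from Onak's note on distributions~\cite{Onak}.

\end{document}
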